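\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cut}{\pi^{\mathrm{cut}}}
\newcommand{\gs}{\hat g_{\mathrm{SMC}}}
\newcommand{\gp}{\hat g_{\mathrm{P}}}

\title{Optimal Complexity of Cut-Bayesian Posterior Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of Markov transitions needed to estimate a cut-Bayesian posterior expectation to accuracy $\epsilon$. The sequential Monte Carlo (SMC) bound of Mathews et al.\ requires about $\epsilon^{-2}\max\{\cE,\epsilon^{-2}\}$ mixing times, where $\cE$ bounds the $\chi^2$-divergence between conditional posteriors. We first prove that their estimator concentrates for any number of particles. Under a spectral gap $1-\lambda$, this lowers the cost to order $(1-\lambda)^{-1}\epsilon^{-2}\log(\cE/\epsilon)$. We then introduce a pooled estimator that reaches confidence $1-\delta$ with $(1+o(1))z_\delta^2\frac{1+\lambda}{1-\lambda}\epsilon^{-2}$ transitions, where $z_\delta$ is the two-sided normal quantile. This holds whenever the $\chi^2$ mutual information between the cut and calibration parameters is below $\epsilon^{-2}$ by a power of $\log(\cE/\epsilon)$. No black-box method does better, even in the leading constant. When the information exceeds $\epsilon^{-2}$, every such method must pay a further factor $\log(\cE\epsilon^2)$ in the worst case. The results are applied to a misspecified computer model.
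\end{abstract}

\section{Introduction}

When a statistical model is assembled from submodels of unequal reliability, it may be desirable to keep the doubtful ones from influencing certain parameters. A cut-Bayesian posterior does this by fixing the distribution of the \emph{cut parameters} $\nu$ and updating only the \emph{calibration parameters} $\theta$ given $\nu$ \citep{plummer}. Its expectations are averages over a family of conditional posteriors. Each member has its own unknown normalizing constant and is typically accessible only through a Markov kernel. Our objective is to determine how many transitions of these kernels are needed.

\citet{mathews} gave a finite-sample guarantee for an SMC method that carries $N$ particles through the conditional posteriors of $S+1$ random cut parameters, with $t$ transitions per particle and step. Building on \citet{marionL2,marion}, their Theorem 1 takes $S\gtrsim\epsilon^{-2}$ and $N\gtrsim\max\{\cE,\epsilon^{-2}\}\log S$. The cost $NSt$ is therefore at least of order $\epsilon^{-4}$. It is also linear in $\cE$, which can be exponential in the dimension.

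Several other results bear on this problem. The closest in the SMC literature is that of \citet{lefay}. For reversible kernels with spectral gap $\gamma$ and $\cE\le2$, their greedy waste-free sampler estimates an expectation under the last of $S$ distributions with $O(\gamma^{-1}(S+\epsilon^{-2})\log S)$ transitions. At $S\asymp\epsilon^{-2}$ this budget is $\gamma^{-1}\epsilon^{-2}\log(1/\epsilon)$, which is also what an elementary calculation gives for one warm-started chain per cut draw. The unbiased method of \citet{jacob} has expected cost of order $\epsilon^{-2}$, but needs coupled kernels with controlled meeting times. \citet{hutchings} emulate the conditional posterior within a parametric family and prove consistency. In nested simulation, \citet{feng} and \citet{zhang} share inner samples among outer draws, using exact conditional sampling and known likelihood ratios.

We assume none of this additional structure. Our results are as follows.
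\begin{enumerate}
\item The theorem of \citet{mathews} holds without the requirement $N\gtrsim\epsilon^{-2}$. If the mixing accuracy is tightened polynomially, it holds for every $N\ge1$ (Theorem~\ref{thm:smc}).
\item A pooled estimator removes the remaining logarithm. Its leading cost is that of a single stationary chain for a single posterior, even when $\cE$ is far larger than $\epsilon^{-2}$ (Theorem~\ref{thm:pool} and Corollary~\ref{cor:sharp}). This is our main result.
\item That cost is minimax optimal, constant included, and no tuning of the SMC estimator attains its order. The information condition under which we attain it is necessary up to logarithmic factors (Theorem~\ref{thm:lower}).
\end{enumerate}

The pooled method combines known devices. Reweighting a pooled sample with unknown normalizing constants goes back to \citet{vardi} and \citet{geyer}. We fit the weights by the stochastic gradient iteration of \citet{genevay} for entropic optimal transport. The fit then serves as a two-level control variate, as in \citet{heinrich} and \citet{giles}. To our knowledge, the combination and the resulting complexity bounds are new.

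Section~\ref{sec:main} gives the methods and states the bounds. Section~\ref{sec:example} applies them to a computer model, and Section~\ref{sec:conclusion} discusses what remains open. Proofs are in the appendices.

\section{Background, Methods, and Concentration}\label{sec:main}

We fix notation, sharpen the guarantee for the existing SMC method, introduce the pooled method, and then give lower bounds.

\subsection{Cut-Bayesian Posteriors and Mixing}

Let $p$ be the cut distribution. Let $\mu_\nu=q_\nu/Z_\nu$ be the conditional posterior density of $\theta$ with respect to a $\sigma$-finite measure, where $q_\nu$ can be evaluated and $Z_\nu$ is unknown. We identify densities with their measures and assume joint measurability throughout. The cut posterior is $\cut(d\nu,d\theta)=p(d\nu)\mu_\nu(d\theta)$. For a function $|g|\le1$ we wish to estimate
\[
g^*=\E_{\cut}[g]=\int h\,dp,\qquad h(\nu)=\int g(\nu,\theta)\,\mu_\nu(d\theta).
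\]
Write $D(\mu'\|\mu)=1+\chi^2(\mu'\|\mu)$, which is infinite unless $\mu'\ll\mu$.

Let $K_\nu$ be a $\mu_\nu$-invariant Markov kernel. Its $2$-warm mixing time $\tau_\nu$ is defined by
\[
\psi_\nu(t)=\sup_{\mu'\le2\mu_\nu}\ \sup_A|\mu'K_\nu^t(A)-\mu_\nu(A)|,\qquad
\tau_\nu(\eta)=\min\{t\ge1:\psi_\nu(t)\le\eta\},
\]
where $\mu'$ ranges over probability measures. Theorems~\ref{thm:smc} and~\ref{thm:pool} need no stronger notion of mixing. To compare costs, we sometimes assume a spectral gap: for some $\lambda\in[0,1)$,
\begin{equation}\label{eq:gap}
\|K_\nu f-\mu_\nu f\|_{L^2(\mu_\nu)}\le\lambda\|f-\mu_\nu f\|_{L^2(\mu_\nu)}\quad\text{for all }\nu\text{ and }f\in L^2(\mu_\nu).
\end{equation}
Put $T_\lambda=(1+\lambda)/(1-\lambda)$. Under \eqref{eq:gap}, $\psi_\nu(t)\le\lambda^t\le e^{-t/T_\lambda}$.

In both algorithms below, a weight with zero denominator is set to zero. A weight vector that vanishes identically is normalized to the uniform one.

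\subsection{Cut-Bayes SMC with Few Particles}

Abbreviate $\mu_{\nu_s},K_{\nu_s},\tau_{\nu_s}$ by $\mu_s,K_s,\tau_s$. The method of \citet{mathews} is as follows.
\begin{enumerate}
\item Draw $\nu_0,\dots,\nu_S$ independently from $p$, and then $\theta_0^1,\dots,\theta_0^N$ independently from $\mu_0$.
\item For $s=1,\dots,S$, obtain $\tilde\theta_s^{1:N}$ from $\theta_{s-1}^{1:N}$ by multinomial resampling with weights $q_{\nu_s}/q_{\nu_{s-1}}$. Then draw $\theta_s^i\sim K_s^t(\tilde\theta_s^i,\cdot)$ independently.
\item Return $\gs=\frac1{N(S+1)}\sum_{s=0}^S\sum_{i=1}^Ng(\nu_s,\theta_s^i)$.
\end{enumerate}
We retain their overlap assumption.

\begin{assump}\label{as:one}
For some $\cE\ge1$ and $\delta_\alpha\in[0,1)$,
$\Prob\big(\max_{1\le s\le S}D(\mu_s\|\mu_{s-1})>\cE\big)\le\delta_\alpha$.
\end{assump}

\begin{theorem}\label{thm:smc}
Let $\delta\in(0,\frac14)$, $\epsilon\in(0,1)$ and $S\ge2\epsilon^{-2}\log(6/\delta)$. Suppose that either
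\begin{enumerate}
\item[(a)] $N\ge18\,\cE\log\frac{6(S+1)}{\delta}$ and $t\ge\max_{1\le s\le S}\tau_s\big(\frac{\delta}{6N(S+1)}\big)$, or
\item[(b)] $N\ge1$ is arbitrary and $t\ge\max_{1\le s\le S}\tau_s\big(\frac1{\cE}\big(\frac{\delta}{34N^2S}\big)^2\big)$.
\end{enumerate}
Then Assumption~\ref{as:one} implies $\Prob(|\gs-g^*|\le\epsilon)\ge1-\delta-\delta_\alpha$.
\end{theorem}

Case (a) is Theorem 1 of \citet{mathews} with $\max\{18\cE,2\epsilon^{-2}\}$ replaced by $18\cE$. In case (b) we may take $N=1$, which is a nested MCMC scheme of the kind discussed by \citet{plummer}. Under \eqref{eq:gap} and for fixed $\delta$, its cost is
\begin{equation}\label{eq:smccost}
NSt=O\big(T_\lambda\,\epsilon^{-2}\log(\cE/\epsilon)\big).
\end{equation}

Appendix~\ref{app:A} contains the proof. Like \citet{marion}, we propagate warm starts by induction. Their argument couples the particles to independent exact draws, and \citet{lefay} state the resulting bound with the larger $\beta$-mixing time. We control one test function at a time, for which the warm mixing time suffices.

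\subsection{Pooled Cut-Bayes Method}

The logarithm in \eqref{eq:smccost} is a burn-in paid at every cut draw. Long chains make burn-in negligible, but then too few cut draws are affordable to average $h$. A rough approximation $\hat h$ of $h$ resolves this conflict, since the long chains need only average $h-\hat h$.

We build $\hat h$ from a pool of approximate draws from the marginal $\bar\mu=\int\mu_\nu\,p(d\nu)$. The ideal importance weight is $\rho(\nu,\theta)=\mu_\nu(\theta)/\bar\mu(\theta)$, with $\rho=1$ where $\bar\mu(\theta)\in\{0,\infty\}$. It cannot be evaluated, but it satisfies
\begin{equation}\label{eq:balance}
\int\rho(\nu,\theta)\,p(d\nu)=1\quad\text{for every }\theta.
\end{equation}
Step 2 below adjusts computable weights toward this identity.

The method starts from one pair $(\nu_0,\theta_0)\sim\cut$. Its parameters are positive integers $N,S,m,b,r$ and a real $R>0$. Every cut parameter drawn below is a new independent draw from $p$, and the chains use independent randomness.
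\begin{enumerate}
\item \emph{Pool.} For $i=1,\dots,N$, draw $\nu$ and then $x_i\sim K_\nu^b(\theta_0,\cdot)$. For $u\in\mathbb R^N$ and any $\nu$, let $W_\nu^u$ be the probability vector with
\[
W_\nu^u(i)\propto e^{u_i}q_\nu(x_i)/q_{\nu_0}(x_i).
\]
\item \emph{Balance.} Set $u^1=0$. For $k=1,\dots,S$, draw $\nu$ and let $u^{k+1}$ be the Euclidean projection onto $[-R,R]^N$ of
\[
u^k-R\sqrt{N/S}\,\big(W_\nu^{u^k}-\mathbf 1/N\big).
\]
Choose $\hat u$ uniformly from $u^1,\dots,u^S$ and put $\hat h(\nu)=\sum_iW_\nu^{\hat u}(i)\,g(\nu,x_i)$.
\item \emph{Correct.} For $j=1,\dots,m$, draw $\nu_j'$ and run $K_{\nu_j'}$ from $\theta_0$ for $b+r$ steps. Let $A_j$ be the average of $g(\nu_j',\cdot)$ over the last $r$ states.
\item Draw $\nu_1,\dots,\nu_S$ and return
\[
\gp=\frac1S\sum_{s=1}^S\hat h(\nu_s)+\frac1m\sum_{j=1}^m\big(A_j-\hat h(\nu_j')\big).
\]
\end{enumerate}
This takes $Nb+m(b+r)$ transitions and $O(N(S+m))$ weight evaluations.

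The error depends on the model through averages over $\nu$. For $\cE,M\ge1$ define
\[
\alpha=(p\otimes p)\{D(\mu_\nu\|\mu_{\nu'})>\cE\},\qquad \iota(M)=\cut(\rho>M),
\]
and
\[
\sigma_r^2=\int\frac1r\operatorname{Var}\Big(\sum_{k=1}^rg(\nu,X_k)\Big)p(d\nu),
\]
where $(X_k)$ is a stationary $K_\nu$-chain. Lemma~\ref{lem:test} gives $\sigma_r^2\le1+8\sum_{t=1}^{r-1}\int\psi_\nu(t)\,dp$, and \eqref{eq:gap} gives $\sigma_r^2\le T_\lambda$. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:pool}
Let $\epsilon,\kappa\in(0,1)$, $\beta\in(0,\frac12]$, $z>0$ and $T\ge\sigma_r^2$. Suppose that
\begin{enumerate}
\item $\alpha+\big(\cE\int\psi_\nu(b)\,dp\big)^{1/2}\le\beta$ and $R=\log(\cE/\beta^2)$,
\item $r\le\kappa T/\epsilon$ and $mr\ge z^2T/\epsilon^2$,
\item $S\ge z^2/(\kappa\epsilon^2)$.
\end{enumerate}
Then $\Prob\big(|\gp-g^*|\le(1+4\kappa)\epsilon\big)\ge1-\delta_z-\delta_{\mathrm P}$, where
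\begin{align*}
\delta_z&=\min\big\{2e^{-z^2/2},\ 2\Phi(-z)+4(\kappa/z^2)^{2/3}\big\},\\
\delta_{\mathrm P}&=\frac{6\beta}{\kappa\epsilon}+4N\beta+\frac{24Rr}{\kappa^2T}\,\Delta,\qquad
\Delta=\sqrt{\frac MN}+\sqrt{\frac NS}+2M\beta+\iota(M).
\end{align*}
\end{theorem}

Under a spectral gap, $R$ and $r/T$ can both be taken logarithmic. The pool then needs only inverse polylogarithmic accuracy $\Delta$, and its cost is of lower order. Let $z_\delta=\Phi^{-1}(1-\delta/2)$ and $L=\log(\cE/\epsilon)$. Let $\cI$ be an upper bound on
\[
\E_{\cut}[\rho]=1+\chi^2(\cut\|\,p\otimes\bar\mu),
\]
which is one plus the $\chi^2$ mutual information between $\nu$ and $\theta$.

\begin{corollary}\label{cor:sharp}
Fix $\delta\in(0,\frac14)$ and let $\epsilon\to0$. The model and $\lambda,\cE,\cI,M$ may vary with $\epsilon$. Assume \eqref{eq:gap}, $\alpha=O(\epsilon^2)$, and
\begin{equation}\label{eq:info}
\iota(M)=o(L^{-2})\quad\text{for some }1\le M=o(\epsilon^{-2}L^{-8}).
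\end{equation}
Then the pooled method can be tuned so that $\Prob(|\gp-g^*|\le\epsilon)\ge1-\delta$ with
\[
(1+o(1))\,z_\delta^2\,T_\lambda\,\epsilon^{-2}
\]
transitions and $O(ML^5\epsilon^{-2})$ weight evaluations.

The condition on $\alpha$ holds under Assumption~\ref{as:one} with $S\ge\epsilon^{-2}$ and fixed $\delta_\alpha$. Given that condition, \eqref{eq:info} holds if $\min\{\cI,\cE\}=o(\epsilon^{-2}L^{-10})$.
\end{corollary}

Both results are proved in Appendix~\ref{app:B}. As in \citet{mathews}, cost means the number of transitions. The weight evaluations number $o(\epsilon^{-4})$, fewer than the $NS$ required by their theorem. When $ML^5=o(T_\lambda)$, counting them as well does not change the leading constant.

\subsection{Lower Bounds}

A \emph{black-box method} knows $p$ and receives $\nu_0$ and a label for $\theta_0$, where $(\nu_0,\theta_0)\sim\cut$. For any labeled state $\theta$ and any $\nu$, it may read $q_\nu(\theta)$ and $g(\nu,\theta)$ free of charge. For one transition it obtains a new label for a draw from $K_\nu(\theta,\cdot)$. It has no other access to states, and it may be adaptive and randomized. The pooled method and single-particle SMC are of this form.

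Let $\mathcal C(\lambda,\cE,\cI)$ be the class of problems with $|g|\le1$ that satisfy \eqref{eq:gap}, $\E_{\cut}[\rho]\le\cI$, and $D(\mu_\nu\|\mu_{\nu'})\le\cE$ for all $\nu,\nu'$. Call a method \emph{accurate} if, on every problem in the class, its error is at most $\epsilon$ with probability at least $1-\delta$. Let $n^*$ be the smallest deterministic transition budget of an accurate black-box method.

\begin{theorem}\label{thm:lower}
Fix $\delta\in(0,\frac14)$ and let $\epsilon\to0$, with $\lambda\in[0,1)$ and $\cE,\cI\ge1$ allowed to vary. There is an absolute constant $c>0$ for which the following hold.
\begin{enumerate}
\item[(i)] $n^*\ge(1-o(1))\,z_\delta^2T_\lambda\epsilon^{-2}$.
\item[(ii)] If $\lambda\ge0.9$ and $\min\{\cI,\cE\}\ge\epsilon^{-2}$, then eventually $n^*\ge c\,T_\lambda\epsilon^{-2}\big(1+\log(\cE\epsilon^2)\big)$.
\item[(iii)] If $\lambda\ge0.9$ is fixed and $\cE,\cI\ge2$, then eventually every choice of $N,S,t\ge1$ that makes $\gs$ accurate has $NSt\ge c\,T_\lambda\epsilon^{-2}\log(1/\epsilon)$.
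\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:C}. Combining the theorem with Corollary~\ref{cor:sharp} and \eqref{eq:smccost} gives
\begin{align*}
n^*&\sim z_\delta^2\,T_\lambda\,\epsilon^{-2}&&\text{if }\min\{\cI,\cE\}=o(\epsilon^{-2}L^{-10}),\\
n^*&\asymp T_\lambda\,\epsilon^{-2}\log\cE&&\text{if }\cI\ge\epsilon^{-2},\ \lambda\ge0.9,\text{ and }\cE\ge\epsilon^{-2-a}\text{ for a fixed }a>0.
\end{align*}
Thus the mutual information decides whether burn-in can be avoided, and the pairwise divergence sets its price when it cannot.

\section{Application to Computer Model Misspecification}\label{sec:example}

In the computer model of \citet[Section 3]{mathews}, the conditional posterior has a fixed spherical covariance and a mean that is affine in a Lipschitz simulator. After rescaling $\theta$, we have $\mu_\nu=\mathcal N_d(f(\nu),I_d)$ for a $\Lambda$-Lipschitz map $f:\mathbb R^k\to\mathbb R^d$, and
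\[
D(\mu_\nu\|\mu_{\nu'})=\exp\|f(\nu)-f(\nu')\|^2.
\]
Let $p$ be sub-Gaussian with variance proxy $\sigma^2$, and put $v=\Lambda^2\sigma^2$. By \citet{hsu},
\begin{equation}\label{eq:hsu}
\Prob\big(\|\nu-\E\nu\|^2>\sigma^2(2k+3x)\big)\le e^{-x}\quad\text{for }x>0.
\end{equation}
A union bound gives Assumption~\ref{as:one} with $\log\cE=4v\big(2k+3\log\frac{S+1}{\delta_\alpha}\big)$.

Growth of $\cE$ with $S$ is unavoidable here. If one coordinate of $f(\nu)$ is normal with variance $v$, then $\alpha\ge\Prob(2v\chi_1^2>\log\cE)$. Assumption~\ref{as:one} implies $\alpha=O(\epsilon^2)$, which forces $\cE\ge\epsilon^{-8v+o(1)}$. The earlier cost bound is then at least $\epsilon^{-2-\max\{2,8v\}+o(1)}$. Their tempered variant reduces $\cE$ but keeps the factor $\epsilon^{-4}$.

For these targets, the lazy Metropolis-adjusted Langevin algorithm with step size tuned to $\eta$ has $\tau_\nu(\eta)=O(\sqrt d\log^3(2d/\eta))$ \citep{wu}. Up to logarithms, Theorem~\ref{thm:smc}(b) therefore gives cost $\sqrt d\,(1+vk)^3\epsilon^{-2}$.

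Next fix $k$ and $v$, and take any kernels satisfying \eqref{eq:gap}. Then $L=O(\log(1/\epsilon))$. Split the ball in \eqref{eq:hsu} with $x=3\log L$ into $J=O((\log L)^{k/2})$ cells, on each of which $f$ varies by at most $1$. Let $C$ be a cell of positive mass and $\nu\in C$. Since $\bar\mu\ge\int_C\mu_{\nu'}\,p(d\nu')$, Jensen's inequality gives $\int\mu_\nu^2/\bar\mu\le e/p(C)$. By Markov's inequality,
\[
\iota(M)\le L^{-3}+eJ/M,
\]
so \eqref{eq:info} holds with $M=JL^3$. For every fixed $v$, however large, $(1+o(1))z_\delta^2T_\lambda\epsilon^{-2}$ transitions suffice, and the pool has polylogarithmic size.

\section{Conclusion and Discussion}\label{sec:conclusion}

Below an information threshold near $\epsilon^{-2}$, a cut-Bayesian expectation requires asymptotically no more transitions than an ordinary posterior expectation does in the worst case. Above it, and for $\cE$ polynomially larger than $\epsilon^{-2}$, single-particle SMC is optimal in order.

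Three limitations remain. First, the bounds do not match at the boundary between these regimes, and we have not optimized the powers of $L$. Second, we do not claim that the number of weight evaluations is optimal. When the kernels mix quickly and densities are expensive, single-particle SMC may be the better choice, and we have made no numerical comparison. Third, the lower bounds concern black-box methods. They do not cover methods that exploit couplings or the geometry of the state space.

\appendix
\section{Proof of Theorem~\ref{thm:smc}}\label{app:A}

We first express warm mixing in terms of test functions.

\begin{lemma}\label{lem:test}
Fix $\nu$ and omit it from the notation. Let $0\le f\le1$ and $\phi=K^tf-\mu f$. Then
\[
\tfrac12\mu|\phi|=\mu(\phi_+)\le\psi(t),\qquad \mu'|\phi|\le\sqrt{D(\mu'\|\mu)\,\psi(t)},
\]
where $\mu'$ is any probability measure with $D(\mu'\|\mu)<\infty$. Moreover, the stationary lag-$t$ covariance of any $|g|\le1$ is at most $4\psi(t)$.
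\end{lemma}

\begin{proof}
Invariance gives $\mu\phi=0$. With $A=\{\phi>0\}$, the measure $(1+1_A-\mu(A))\mu$ is a probability measure bounded by $2\mu$. The integral of $\phi$ under it is $\mu(\phi_+)$, which is therefore at most $\psi(t)$. Next, $\mu(\phi^2)=\mu(\phi K^tf)\le\mu(\phi_+)$, and Cauchy--Schwarz gives the second bound. For $f=(1+g)/2$, the covariance is $4\mu(f\phi)\le4\mu(\phi_+)$.
\end{proof}

Let $\Prob'$ and $\E'$ denote probability and expectation given $\nu_{0:S}$. Write $g_s=g(\nu_s,\cdot)$, and define $B_0=0$ and
\[
G_s=\frac1N\sum_ig_s(\theta_s^i),\qquad B_s=\frac1N\sum_iK_s^tg_s(\tilde\theta_s^i)-h(\nu_s).
\]

\begin{lemma}\label{lem:bias}
Suppose $\max_sD(\mu_s\|\mu_{s-1})\le\cE$ in case (a), or $\max_sD(\mu_{s-1}\|\mu_s)\le\cE$ in case (b). Then $\Prob'\big(\sum_s|B_s|>\frac18\big)\le\delta/2$.
\end{lemma}

\begin{proof}
Put $\eta=\delta/(6N(S+1))$ in case (a) and $\eta=\delta/(34NS)$ in case (b). Let $w_s=\mu_s/\mu_{s-1}$ and $\bar w_s=N^{-1}\sum_iw_s(\theta_{s-1}^i)$. We construct events $C_0\supset C_1'\supset C_1\supset\cdots\supset C_S$, with $C_0$ the sure event, such that
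\begin{equation}\label{eq:dom}
\Prob'(\theta_s^i\in\cdot\,,\ C_s)\le\mu_s\quad\text{for every }i.
\end{equation}
The event $C_s$ will depend only on the history through step $s$ and on auxiliary independent uniform variables.

Assume \eqref{eq:dom} at step $s-1$. Let $C_s'=C_{s-1}\cap\{\bar w_s\ge\frac12\}$ in case (a), and $C_s'=C_{s-1}$ in case (b). The measure $\zeta_s=\Prob'(\tilde\theta_s^i\in\cdot\,,C_s')$ does not depend on $i$. In case (a), particle $j$ is selected with probability at most $2w_s(\theta^j_{s-1})/N$ on $C_s'$, so $\zeta_s\le2\mu_s$. In case (b), bounding the selection probabilities by one gives $\zeta_s\le N\mu_{s-1}$. For $0\le f\le1$, Lemma~\ref{lem:test} yields
\begin{equation}\label{eq:zeta}
\zeta_s|K_s^tf-\mu_sf|\le4\eta\ \text{ in case (a)},\qquad \zeta_s|K_s^tf-\mu_sf|\le\eta\ \text{ in case (b)}.
\end{equation}

In both cases $\xi_s=\zeta_sK_s^t$ satisfies $\xi_s(A)\le\mu_s(A)+\eta$ for all $A$. In case (a), this is because $\zeta_s$ is dominated by a probability measure bounded by $2\mu_s$. In case (b), it follows from \eqref{eq:zeta}. For the analysis only, mark particle $i$ with probability $\frac{d(\xi_s\wedge\mu_s)}{d\xi_s}(\theta_s^i)$. Let $C_s$ be the event that $C_s'$ occurs and all particles are marked. Then \eqref{eq:dom} holds at step $s$, and $\Prob'(C_s'\setminus C_s)\le N\eta$.

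In case (b), $\Prob'(C_S^c)\le NS\eta$, and \eqref{eq:zeta} gives $\E'[|B_s|;C_s']\le2\eta$. By Markov's inequality the probability in the lemma is at most $(N+16)S\eta\le\delta/2$.

In case (a) we must also control $\bar w_{s+1}$. Let $\ell=\log(6(S+1)/\delta)$. Since $S\ge7$, we have $\ell>5.25$ and $N>64$. Take $f=\exp(-w_{s+1}/(2\cE))$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\mu_sf\le1-3/(8\cE)$. Put $U_s=\sum_i(K_s^tf(\tilde\theta_s^i)-\mu_sf)_+$ and $U_0=0$. Given the history before they are drawn, the particles $\theta_s^i$ are independent. The conditional probability that $\bar w_{s+1}<\frac12$ is thus at most
\[
e^{N/(4\cE)}\exp\{N(\mu_sf-1)+U_s\}\le\exp\{U_s-N/(8\cE)\}\le e^{U_s-9\ell/4}.
\]
Lemma~\ref{lem:test} gives $\E'[U_s;C_s']\le2N\eta=2e^{-\ell}$, where $C_0'=C_0$. Splitting according to whether $U_s>4$,
\[
\Prob'(C_s\setminus C_{s+1}')\le\Prob'(C_s',\ \bar w_{s+1}<\tfrac12)\le\tfrac12e^{-\ell}+e^{4-9\ell/4}\le e^{-\ell}.
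\]
Finally, $\E'[|B_s|;C_s']\le8\eta$. The probability in the lemma is at most $Se^{-\ell}+NS\eta+64S\eta\le\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smc}]
The sequence $\nu_{0:S}$ has the same law as its reversal. In either case, therefore, the hypothesis of Lemma~\ref{lem:bias} holds with probability at least $1-\delta_\alpha$.

For $|x|\le1$, convexity gives $e^{\epsilon x}\le\cosh\epsilon+x\sinh\epsilon$. Let $c(\nu)=\cosh\epsilon+h(\nu)\sinh\epsilon\ge e^{-\epsilon}$. Given $\nu_{0:S}$ and the history before $\theta_s^{1:N}$ is drawn, the mean of $e^{\epsilon G_s}$ is at most
\[
c(\nu_s)+B_s\sinh\epsilon\le c(\nu_s)\,e^{3.2|B_s|},
\]
because $e\sinh1<3.2$. Iterating,
\[
\E'\exp\Big\{\epsilon\sum_sG_s-3.2\sum_s|B_s|\Big\}\le\prod_{s=0}^Sc(\nu_s).
\]
The right side has mean $(\cosh\epsilon+g^*\sinh\epsilon)^{S+1}$, which is at most $e^{(S+1)(\epsilon g^*+\epsilon^2/2)}$ by Hoeffding's lemma. Hence
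\[
\Prob\Big(\gs-g^*>\epsilon,\ \sum_s|B_s|\le\tfrac18\Big)\le e^{0.4-(S+1)\epsilon^2/2}\le\delta/4.
\]
The same bound holds for $-g$. Adding the failure probabilities completes the proof.
\end{proof}

\section{Proofs of Theorem~\ref{thm:pool} and Corollary~\ref{cor:sharp}}\label{app:B}

Let $0\le f\le1$ be a function of $\theta$ that may also depend on $(\nu_0,\nu)$. Apply Lemma~\ref{lem:test} when $D(\mu_{\nu_0}\|\mu_\nu)\le\cE$, and use the bound $1$ otherwise. With Jensen's inequality, this gives
\begin{equation}\label{eq:burn}
\E\int|K_\nu^bf(\theta_0)-\mu_\nu f|\,p(d\nu)\le\beta.
\end{equation}
Given $(\nu_0,\theta_0)$, the pool is an independent sample from $\tilde\mu=\int K_\nu^b(\theta_0,\cdot)\,p(d\nu)$. If $f$ does not depend on $\nu$, then \eqref{eq:burn} implies
\begin{equation}\label{eq:poolbias}
\E|\tilde\mu f-\bar\mu f|\le\beta.
\end{equation}

\subsection{Accuracy of the Balanced Weights}

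\begin{lemma}\label{lem:surrogate}
There is an event $\Omega_0$ with $\Prob(\Omega_0^c)\le4N\beta$ and
$\E\big[\|\hat h-h\|_{L^2(p)}^2;\Omega_0\big]\le24R\Delta$.
\end{lemma}

\begin{proof}
\emph{Ideal weights.} We truncate the weights, as in \citet{chatterjee}. For $f\in\{1,g\}$ let
\[
e_f(\nu)=\Big|\frac1N\sum_i\rho(\nu,x_i)f(\nu,x_i)-\mu_\nu f\Big|,
\]
and define $e_f^M$ in the same way with $\rho\wedge M$ in place of $\rho$. Then
\[
\E\int e_f^M\,dp\le\Delta_0:=\sqrt{M/N}+2M\beta+\iota(M).
\]
The first term bounds the sampling error under $\tilde\mu$, since \eqref{eq:balance} gives $\int(\rho\wedge M)^2dp\le M$ at every $\theta$. The second accounts for replacing $\tilde\mu$ by $\bar\mu$, by \eqref{eq:poolbias}. The third accounts for the truncation under $p\otimes\bar\mu$. By \eqref{eq:balance} again,
\[
\int\frac1N\sum_i(\rho(\nu,x_i)-M)_+\,dp=1-\int\frac1N\sum_i(\rho(\nu,x_i)\wedge M)\,dp\le\int e_1^M\,dp.
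\]
Consequently
\begin{equation}\label{eq:ideal}
\E\int e_f\,dp\le2\Delta_0\quad\text{for }f\in\{1,g\}.
\end{equation}

\emph{The constraint set.} Put $u_i^*=\log(\mu_{\nu_0}(x_i)/\bar\mu(x_i))$. Let $\Omega_0$ be the event that $u^*$ is well defined and lies in $[-R,R]^N$. The set where $\bar\mu\in\{0,\infty\}$ is $\bar\mu$-null. The set $\{\mu_{\nu_0}>e^R\bar\mu\}$ has $\bar\mu$-measure at most $e^{-R}\le\beta$. The set $A=\{\mu_{\nu_0}<e^{-R}\bar\mu\}$ has $\mu_{\nu_0}(A)\le e^{-R}$, so Cauchy--Schwarz gives
\[
\E\bar\mu(A)=\E\int\mu_\nu(A)\,dp\le\alpha+\sqrt{\cE e^{-R}}\le2\beta.
\]
By \eqref{eq:poolbias} and a union bound, $\Prob(\Omega_0^c)\le4N\beta$.

On $\Omega_0$, the vector $W_\nu^*=W_\nu^{u^*}$ is the normalization of $(\rho(\nu,x_i))_i$. Thus $\sum_i|W_\nu^*(i)-\rho(\nu,x_i)/N|=e_1(\nu)$. Writing $h^*(\nu)=\sum_iW_\nu^*(i)g(\nu,x_i)$ and using \eqref{eq:balance}, we obtain
\begin{equation}\label{eq:oracle}
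(h^*-h)^2\le2|h^*-h|\le2(e_1+e_g),\qquad
\Big\|\int W_\nu^*\,dp-\mathbf1/N\Big\|_1\le\int e_1\,dp.
\end{equation}

\emph{The iteration.} Condition on $(\nu_0,\theta_0)$ and on a pool in $\Omega_0$. For every $u$,
\begin{equation}\label{eq:pinsker}
\langle W_\nu^u-W_\nu^*,u-u^*\rangle=\mathrm{KL}(W_\nu^u\|W_\nu^*)+\mathrm{KL}(W_\nu^*\|W_\nu^u)\ge\|W_\nu^u-W_\nu^*\|_1^2.
\end{equation}
The equality holds because $\log(W_\nu^u/W_\nu^*)$ equals $u-u^*$ plus a constant on the common support. If all weights vanish, every term is zero. The inequality is Pinsker's.

We now use the standard stochastic gradient estimate \citep{nemirovski}. Let $a=R\sqrt{N/S}$. Projection is nonexpansive and $\|W_\nu^u-\mathbf1/N\|_2\le1$, so
\[
\|u^{k+1}-u^*\|_2^2\le\|u^k-u^*\|_2^2-2a\langle W_\nu^{u^k}-\mathbf1/N,\,u^k-u^*\rangle+a^2.
\]
Average over the new draw $\nu$. By \eqref{eq:oracle}, \eqref{eq:pinsker} and $\|u^k-u^*\|_\infty\le2R$, the mean of the inner product is at least
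\[
\int\|W_\nu^{u^k}-W_\nu^*\|_1^2\,dp-2R\int e_1\,dp.
\]
Sum over $k$ and use $\|u^*\|_2^2\le NR^2$. Since $|\hat h(\nu)-h^*(\nu)|\le\|W_\nu^{\hat u}-W_\nu^*\|_1$, the conditional mean of $\|\hat h-h^*\|^2_{L^2(p)}$ is at most
\[
\frac{NR^2}{2aS}+\frac a2+2R\int e_1\,dp=R\sqrt{N/S}+2R\int e_1\,dp.
\]
Together with \eqref{eq:ideal}, \eqref{eq:oracle} and $R\ge1$, this gives
\[
\E\big[\|\hat h-h\|^2_{L^2(p)};\Omega_0\big]\le2\big(R\sqrt{N/S}+4R\Delta_0\big)+16\Delta_0\le24R\Delta.\qedhere
\]
\end{proof}

\subsection{Concentration and Cost}

\begin{proof}[Proof of Theorem~\ref{thm:pool}]
For a $K_\nu$-chain with $X_0=x$, let $F_\nu(x)$ and $V_\nu(x)$ be the first and second moments of $r^{-1}\sum_{k=1}^rg(\nu,X_k)-h(\nu)$. Their ranges have length at most $2$ and $4$. Also $\mu_\nu F_\nu=0$ and $\int\mu_\nu V_\nu\,dp=\sigma_r^2/r$. Put
\[
B=\int K_\nu^bF_\nu(\theta_0)\,dp,\qquad Q=\int K_\nu^bV_\nu(\theta_0)\,dp.
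\]
By \eqref{eq:burn}, $\E|B|\le2\beta$ and $\E|Q-\sigma_r^2/r|\le4\beta$. Markov's inequality, Lemma~\ref{lem:surrogate} and $r\le\kappa T/\epsilon$ show that, with probability at least $1-\delta_{\mathrm P}$,
\begin{equation}\label{eq:good}
|B|\le\kappa\epsilon,\qquad Q\le(1+\kappa)T/r,\qquad\|\hat h-h\|_{L^2(p)}^2\le\kappa^2T/r.
\end{equation}

Condition on $(\nu_0,\theta_0)$ and on Steps 1 and 2, and assume \eqref{eq:good}. Then $\gp$ is a sum of $S+m$ independent terms, and its mean is $g^*+B$. By Minkowski's inequality, its variance $v$ satisfies
\[
v\le\frac1S+\frac{(\sqrt Q+\|\hat h-h\|_{L^2(p)})^2}m
\le\frac{\epsilon^2}{z^2}\big(\kappa+(1+\tfrac32\kappa)^2\big)\le\frac{(1+2\kappa)^2\epsilon^2}{z^2}.
\]
Each centered term is bounded by $\max\{2/S,4/m\}\le c_0:=4\kappa\epsilon/z^2$.

Let $x=(1+3\kappa)\epsilon$, and let $P$ be the conditional probability that $|\gp-g^*-B|>x$. Since $v+c_0x/3\le x^2/z^2$, Bernstein's inequality gives $P\le2e^{-z^2/2}$. Chebyshev's inequality gives $P\le v/\epsilon^2$. If $v>0$, the Berry--Esseen inequality for independent summands, whose constant is less than one \citep{shevtsova}, gives $P\le2\Phi(-z)+2c_0/\sqrt v$. Finally,
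\[
\min\{v/\epsilon^2,\ 2c_0/\sqrt v\}\le(2c_0/\epsilon)^{2/3}=4(\kappa/z^2)^{2/3}.
\]
Thus $P\le\delta_z$, and the theorem follows from $|B|\le\kappa\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
First fix $\kappa\in(0,1)$ and $z>z_\delta$. Suppose $\alpha\le C\epsilon^2$, and take
\[
T=T_\lambda,\quad\beta=(C+1)\epsilon^2,\quad b=\lceil4TL\rceil,\quad r=\lceil TL/\kappa\rceil,\quad N=\lceil ML^4/\kappa^8\rceil.
\]
Let $S$ and $m$ be as small as Theorem~\ref{thm:pool} allows. We have $\cE\psi_\nu(b)\le\epsilon^4$, and \eqref{eq:info} implies $L\epsilon\to0$. The hypotheses of the theorem therefore hold for small $\epsilon$.

Moreover $R\le4L$, $r\le2TL/\kappa$, $N\beta\to0$, and $\Delta\le(\kappa^4+o(1))L^{-2}$. It follows that $\delta_{\mathrm P}\le192\kappa+o(1)$. Since $b\le5\kappa r$ and $Nb=O(TML^5)=o(T\epsilon^{-2})$, the number of transitions is at most $(1+5\kappa+o(1))z^2T\epsilon^{-2}$.

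For each $z>z_\delta$ and all sufficiently small $\kappa$, the failure probability is eventually below $\delta$. Replace $\epsilon$ by $\epsilon/(1+4\kappa)$, and let $z\downarrow z_\delta$ and $\kappa\downarrow0$ sufficiently slowly. This proves the transition count. The weight evaluations number $O(\kappa^{-9}ML^4\epsilon^{-2})$, and we may keep $\kappa^{-9}\le L$.

It remains to check the sufficient conditions. The sequence $\nu_{0:S}$ in Assumption~\ref{as:one} contains at least $S/2$ disjoint adjacent pairs. Hence $1-\delta_\alpha\le(1-\alpha)^{S/2}$, so $\alpha\le\frac2S\log\frac1{1-\delta_\alpha}$.

Markov's inequality gives $\iota(M)\le\cI/M$. Next fix $\nu$, and let $A=\{\theta:\rho(\nu,\theta)>M\}$ and $\alpha_\nu=p\{\nu':D(\mu_\nu\|\mu_{\nu'})>\cE\}$. For all other $\nu'$, Cauchy--Schwarz gives $\mu_\nu(A)^2\le\cE\mu_{\nu'}(A)$. Integrating over them,
\[
(1-\alpha_\nu)\mu_\nu(A)^2\le\cE\bar\mu(A)\le\cE\mu_\nu(A)/M.
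\]
Thus $\mu_\nu(A)\le\cE/M+\alpha_\nu$, and $\iota(M)\le\cE/M+\alpha$. If $\min\{\cI,\cE\}=o(\epsilon^{-2}L^{-10})$, then $\alpha=o(L^{-2})$. Any $M$ with $\min\{\cI,\cE\}L^2\ll M\ll\epsilon^{-2}L^{-8}$ then satisfies \eqref{eq:info}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:C}

Put $\gamma=1-\lambda$, so that $1/\gamma\le T_\lambda\le2/\gamma$. We use twice that every atom of a sum of $n$ independent uniform signs has mass at most $n^{-1/2}$.

\subsection{The Leading Constant}

This is a local asymptotic minimax argument in the manner of \citet{hajek}. Let $\nu$ take a single value, and let $q\equiv1$ on $[0,1]$. Let $g=1$ on $[0,(1+\omega)/2]$ and $g=-1$ elsewhere, so that $g^*=\omega$. With probability $\lambda$, the kernel redraws $\theta$ uniformly within its level set of $g$. Otherwise it redraws $\theta$ uniformly on $[0,1]$. This problem belongs to $\mathcal C(\lambda,1,1)$, and only the values of $g$ are informative.

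If (i) fails, then for some $I\in(0,z_\delta^2)$ there are accurate methods using exactly $n=\lfloor IT_\lambda/\epsilon^2\rfloor$ transitions along a sequence $\epsilon\to0$. Let $s_i$ be the sign at the state chosen for transition $i$, and let $F_i$ indicate that this transition changes the sign. Given the past, $F_i=1$ with probability $\gamma(1-s_i\omega)/2$. The likelihood ratio of the transcript against $\omega=0$ is
\[
\mathcal L_\omega=(1+\omega g(\theta_0))\prod_{i=1}^n(1+\omega s_iY_i),\qquad Y_i=\frac{\gamma/2-F_i}{1-\gamma/2}.
\]
Under $\omega=0$, each $Y_i$ is independent of the past, with $|Y_i|\le1$, mean zero and variance $1/T_\lambda$.

The martingale $\epsilon\sum_is_iY_i$ has increments bounded by $\epsilon$ and total conditional variance tending to $I$. It therefore converges in law to $\sqrt I\,Z$, with $Z$ standard normal. Also $\epsilon^2\sum_iY_i^2\to I$ in probability, since its variance is $O(\epsilon^2)$. Expanding the logarithm shows that $\mathcal L_{y\epsilon}$ converges in law to $\exp(y\sqrt IZ-y^2I/2)$, jointly for finitely many $y$. These ratios are uniformly integrable, because $\E_0\mathcal L_\omega^2=(1+\omega^2)(1+\omega^2/T_\lambda)^n$.

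Fix $a>1$ and take $y_j=2aj$ for $j=1,\dots,J$. The success events for $\omega=y_j\epsilon$ are disjoint. Hence
\[
J(1-\delta)\le\E_0\max_j\mathcal L_{y_j\epsilon}\longrightarrow\int\max_j\Phi'(x-y_j\sqrt I)\,dx=1+(J-1)\big(2\Phi(a\sqrt I)-1\big).
\]
Letting $J\to\infty$ and $a\downarrow1$ gives $\sqrt I\ge z_\delta$. This contradiction proves (i).

\subsection{The Cost of Burn-In}

Let $k=\lfloor\epsilon^{-2}/25\rfloor$ and $H=\lfloor\log_{16}(\cE/k)\rfloor\ge1$, and let $p$ be uniform on $\{1,\dots,k\}$. The state space is a tree with a hub $o$ and $k$ arms. Arm $j$ is the path $o,(j,1),\dots,(j,H)$. Define
\[
q_\nu(o)=1,\qquad q_\nu(\nu,l)=4^l,\qquad q_\nu(j,l)=4^{-l}/k\quad(j\ne\nu).
\]
The normalizing constants are equal, so $D(\mu_\nu\|\mu_{\nu'})\le\max q_\nu/q_{\nu'}\le k16^H\le\cE$. Also $\rho\le k\le\cI$.

For a given $\nu$, root the tree at $(\nu,H)$ and write $x^+$ for the parent of $x$. The children of any vertex have total $\mu_\nu$-mass at most a quarter of its own. In particular the root has mass at least $3/4$, and this mass is the same for all $\nu$. Set
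\[
K_\nu(x,x^+)=4\gamma,\qquad K_\nu(x^+,x)=4\gamma\,q_\nu(x)/q_\nu(x^+),
\]
and let the chain stay in place otherwise. It is reversible and moves with probability at most $5\gamma\le\frac12$, so its spectrum is nonnegative.

Let $f$ vanish at the root, and put $\nabla f(x)=f(x)-f(x^+)$. Take $L^2(\mu_\nu)$ norms over the non-root vertices. The bound on the children gives $\|f\|\le\|\nabla f\|+\frac12\|f\|$, and hence $\operatorname{Var}f\le4\|\nabla f\|^2$. The Dirichlet form is $4\gamma\|\nabla f\|^2$, so \eqref{eq:gap} holds.

Draw independent uniform signs $\xi_1,\dots,\xi_k$ and set $g(\nu,\theta)=\xi_\nu1\{\theta=(\nu,H)\}$. A method learns $\xi_j$ only by visiting the tip $(j,H)$. The visited states form a connected set, so visiting $j\ge2$ tips takes at least $jH$ moves.

Suppose the budget is at most $kH/(20\gamma)$. The expected number of moves is then at most $kH/4$. With probability at least $\frac12$, therefore, at least $k/2$ tips remain unvisited. Given the transcript and the visited states, their signs are still independent and uniform. Success requires their sum to lie in a specified interval of length at most $8\epsilon k/3$. For small $\epsilon$, this has probability at most
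\[
\Big(\frac{4\epsilon k}3+1\Big)\sqrt{\frac2k}\le\frac{4\sqrt2}{15}+\sqrt{\frac2k}<\frac12.
\]
The method thus fails with probability at least $\frac14>\delta$ for some choice of signs. Hence $n^*\ge kH/(20\gamma)$. Since $H\ge\frac12\log_{16}(25\cE\epsilon^2)$, this proves (ii).

\subsection{The Bias of the SMC Estimator}

Let $\nu$ be a uniform sign and $\theta\in\{-1,1\}$. Take $\mu_\nu(\theta)=(3+\nu\theta)/6$ and $K_\nu=\lambda\,\mathrm{Id}+\gamma\mu_\nu$. Here $D\le3/2$ and $\E_{\cut}[\rho]=10/9$, so the model belongs to $\mathcal C(\lambda,2,2)$.

First take $g=\nu$, so that $\gs$ is a mean of $S+1$ uniform signs. The success probability is at most $\frac12$ if $\epsilon(S+1)<1$, and at most $2\epsilon\sqrt{S+1}$ otherwise. Accuracy therefore forces $S\ge\epsilon^{-2}/8$ for small $\epsilon$. Suppose that also $NSt\le T_\lambda\epsilon^{-2}\log(1/\epsilon)/64$ along a sequence $\epsilon\to0$. Then $Nt\le\log(1/\epsilon)/(4\gamma)$. Since $\lambda\ge e^{-2\gamma}$ is fixed,
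\begin{equation}\label{eq:small}
\lambda^t\ge\epsilon^{1/2},\qquad N=O(\log(1/\epsilon)).
\end{equation}

Now take $g=\nu\theta$, so that $g^*=1/3$. Let $G_s$ be as in Appendix~\ref{app:A}, and let $\mathcal F_s$ be generated by the cut draws and particles through step $s$. The weighted particle mean of $g(\nu_s,\cdot)$ before resampling equals $G_{s-1}$ if $\nu_s=\nu_{s-1}$, and $(3-5G_{s-1})/(5-3G_{s-1})$ otherwise. Averaging these two cases,
\[
\E[G_s\mid\mathcal F_{s-1}]-\frac13=-\lambda^t\frac{(3G_{s-1}-1)^2}{6(5-3G_{s-1})}\le-\frac{\lambda^t}{48}(3G_{s-1}-1)^2.
\]
Given $\mathcal F_{s-1}$ and $\nu_s$, the variable $G_s$ averages $N$ independent signs with a common mean $a$. The conditional mean of $(3G_s-1)^2$ is therefore
\[
\frac{9(1-a^2)}N+(3a-1)^2\ge\frac{10-6a}N\ge\frac4N.
\]
Each of the bounded sequences $G_s$ and $(3G_s-1)^2$ has an average within $O_{\Prob}(S^{-1/2})$ of the average of its conditional means, by orthogonality of martingale differences. Consequently
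\[
\gs-\frac13\le-\frac{\lambda^t}{12N}+O_{\Prob}(\epsilon).
\]
By \eqref{eq:small}, $\lambda^t/(N\epsilon)\to\infty$. The failure probability tends to one, which proves (iii). \qed

\end{document}
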